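\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\boldsymbol e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{Limits of numerical boundary control of discrete-velocity kinetic models on general meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the numerical stabilization theorem of Yang and Yong extends from Cartesian grids to upwind finite volume schemes on convex cells. The setting is that of linearized discrete-velocity models with non-zero velocities, a fixed mean free path and a CFL number below one. Strictly dissipative boundary laws give a decay rate of at least $c/(1+\kappa)$, where $\kappa$ is an explicit mesh quantity. In dimension $d\ge3$ this order is optimal for every model with a collision invariant: for each large $\kappa$ we construct arbitrarily fine meshes on which no boundary control with bounded overshoot does better. In convex polyhedra we also construct conforming meshes of $N$ tetrahedra that limit the rate to a negative power of $N$. In the plane, strictly dissipative laws give a rate of at least $c/\log^2(2N)$ on every mesh of $N$ convex cells.
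\end{abstract}

\noindent\textbf{Keywords: Discrete-velocity models, Numerical boundary control, Finite volume schemes, Anisotropic meshes.}

\section{Introduction}

This paper takes up a question of Yang and Yong \cite{YY}. They proved that an upwind splitting scheme on a uniform grid in a cube inherits the boundary stabilization of linearized discrete-velocity models. They left open the case of general domains, which calls for a finite volume scheme. Our aim is to find out what this extension demands of the mesh. We first recall the related literature.

Discrete Lyapunov functions for one-dimensional boundary control problems were developed in \cite{BH,GS}. Decoupled multi-dimensional (multi-D) equations were treated in \cite{HHMT}. The paper \cite{YY}, based on the continuous theory in \cite{YY0}, allows partially dissipative coupling. All these numerical results concern Cartesian grids. For conservative approximations of wave equations, it is well known that spurious high-frequency waves can destroy uniform controllability \cite{Z}. Upwinding damps such waves, so one might expect it to preserve stabilization on every fine mesh.

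For upwind schemes on unstructured meshes there is a convergence theory on bounded time intervals, under regularity assumptions on the cells; see \cite{CG,VV,DL} and the references there. Moderately flat cells are admitted in \cite{CCL}. Elling \cite{El} showed that the Lax--Wendroff theorem can fail on degenerate space-time grids. His example is a staggered Lax--Friedrichs scheme whose excessive diffusion drives the solution to zero. To obstruct stabilization one needs the opposite effect, namely a mesh that keeps the solution inside the domain.

We show that such meshes exist and quantify their effect. Throughout, the velocities are non-zero, the cells are convex and the CFL number is below one. The relevant mesh quantity $\kappa(\T)$ is defined in (\ref{kappa}). For a planar triangulation it is the largest circumradius. With $\sigma$ the mean free path and $N$ the number of cells, the results are as follows.
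\begin{itemize}
\item In every bounded polyhedral domain, strictly dissipative boundary laws give the decay rate $c/(1+\kappa(\T)+1/\sigma)$ (Theorem \ref{T1}).
\item Suppose that $d\ge3$ and the model has a collision invariant. For each large $\kappa$ there are arbitrarily fine meshes, with hanging nodes and $\kappa(\T)\le\kappa$, on which an estimate $\|f^n\|\le Me^{-\nu t_n}\|f^0\|$ forces $\nu\le CM^2\log(2M)/\kappa$ (Theorem \ref{T2}). The incoming boundary values are unrestricted, so nonlinear, non-local and open-loop controls are all covered. This is our main result.
\item For the same models in a convex polyhedron of $\mathbb R^3$, there are arbitrarily fine conforming tetrahedral meshes on which $\nu\le C_MN^{-1/31}$ (Theorem \ref{T3}).
\item In the plane, strictly dissipative laws give the rate $c/((1+1/\sigma)\log^2(2N))$ with no condition on the shape of the convex cells (Theorem \ref{T4}).
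\end{itemize}
Thus the first bound has the optimal worst-case dependence on $\kappa$ when $d\ge3$, and a loss polynomial in $N$ first appears in dimension three. We know of no earlier obstruction of this kind for upwind schemes.

The idea of the construction is the following. A long thin cell creates strong numerical diffusion along its axis. We arrange such cells tangentially to a family of nested cubes, so that the solution becomes almost constant on the surface of each cube. A constant has zero net flux through a closed surface, whatever the velocity. Hence transport stops for all components at once, and collisions cannot remove a conserved quantity. The remaining leakage is inversely proportional to the tangential diffusion, as in Taylor dispersion \cite{Ta}.

Section \ref{S2} recalls the models. Section \ref{S3} introduces the schemes, proves the stabilization theorem and gives the two constructions. Section \ref{S4} deals with planar meshes and the coplanar model. We close with some remaining questions.

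\section{Multi-D discrete-velocity models}\label{S2}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Linearizing a discrete-velocity model at a uniform steady state gives
\begin{equation}\label{model}
\partial_tf_k+v_k\cdot\nabla f_k=\frac1\sigma(Qf)_k,\qquad k=1,\dots,K,
\end{equation}
with constant velocities $v_k$, a constant matrix $Q$ and $\sigma>0$. By \cite[Lemma 1]{YY0}, there is a positive diagonal matrix $\Lambda_0$ such that $\Lambda_0Q$ is symmetric and non-positive. Taking $\Lambda_0^{1/2}f$ as the unknown does not change the left-hand side of (\ref{model}). The hypotheses of \cite{YY} then take the following form, which we assume throughout.

\begin{assumption}
The matrix $Q$ is symmetric and non-positive, and $v_*:=\min_k|v_k|>0$.
\end{assumption}

A \emph{collision invariant} is a non-zero vector in $\ker Q$. Every model that conserves mass has one.

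\section{Main results}\label{S3}

\subsection{Numerical schemes}

A \emph{mesh} $\T$ is a finite partition of $\Omega$ into convex polytopes $T$. A \emph{face} $e$ is a $(d-1)$-dimensional intersection of two cells, or of a cell and a flat side of $\partial\Omega$. Let $x_e$ be the centroid of $e$, and $x_T$ that of $\partial T$. We define
\begin{equation}\label{kappa}
\kappa(\T)=\max_{T\in\T}\frac1{|T|}\sum_{e\subset\partial T}|e|\,|x_e-x_T|^2
\ \le\ \max_{T\in\T}\frac{(\diam T)^2|\partial T|}{|T|}.
\end{equation}
Mesh functions are constant on cells. Their $L^2(\Omega)$ product and norm are denoted by $\ip\cdot\cdot$ and $\|\cdot\|$.

Fix a velocity $v=v_k$ and put $F_e=|e|\,|v\cdot\mathbf n_e|$, where $\mathbf n_e$ is a unit normal. If $F_e>0$, then $v$ points from one side $e^-$ of the face to the other side $e^+$. We write $[g]_e=g_{e^+}-g_{e^-}$. When $e^-$ lies outside $\Omega$, the number $g_{e^-}$ is a prescribed \emph{incoming value}. Set
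$$
(A_kg)_T=\frac1{|T|}\sum_{e^+=T}F_e[g]_e,\qquad
(D_kg)_T=\frac1{|T|}\sum_{e^+=T}F_e[g]_e^2 .
$$
We omit $k$ when the velocity is fixed. Since $\sum_{e^+=T}F_e=\sum_{e^-=T}F_e$, we have
\begin{equation}\label{parts}
\ip{Ag}{\varphi}=-\sum_eF_e\,g_{e^-}[\varphi]_e
\end{equation}
for every mesh function $\varphi$ that vanishes near $\partial\Omega$.

With $t_n=n\Delta t$, the finite volume version of the schemes in \cite{YY} is
\begin{equation}\label{scheme}
\tilde f_k^n=f_k^n-\Delta t\,A_kf_k^n,\qquad f_T^{n+1}=R\tilde f_T^n .
\end{equation}
Here either $R=(I-\Delta tQ/\sigma)^{-1}$, or $R=I+\Delta tQ/\sigma$ and $\Delta t\|Q\|\le\sigma$. In both cases we always impose, for a fixed $\theta<1$, the CFL condition
\begin{equation}\label{cfl}
\Delta t\sum_{e^+=T}F_e\le\theta|T|\qquad\text{for all cells and all velocities.}
\end{equation}

A \emph{boundary control} is any choice of the incoming values at all time steps. Let $\B_-^n$ and $\B_+^n$ be the sums of $F_e(f^n_{k,e^-})^2$ over $k$ and over the inflow and outflow boundary faces, respectively. The control is \emph{strictly dissipative} if, for a fixed $\gamma\in[0,1)$,
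\begin{equation}\label{diss}
\B_-^n\le\gamma\,\B_+^n\qquad\text{for all }n.
\end{equation}
Zero inflow is an example. The positive constants $c,C$ below depend only on $\Omega$, the $v_k$, $Q$, $\theta$ and, where (\ref{diss}) is assumed, $\gamma$.

\begin{lemma}\label{L1}
In every cell and for every boundary control,
\begin{equation}\label{energy}
(\tilde f_k^n)^2\le(f_k^n)^2-\Delta t\,A_k\big((f_k^n)^2\big)-(1-\theta)\Delta t\,D_kf_k^n .
\end{equation}
Moreover, for all $z\in\mathbb R^K$,
\begin{equation}\label{coll}
|Rz|\le|z|,\qquad |z-Rz|^2\le\frac{\Delta t\|Q\|}{\sigma}\big(|z|^2-|Rz|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $2gAg=A(g^2)+Dg$. The Cauchy--Schwarz inequality and (\ref{cfl}) give $\Delta t(Ag)^2\le\theta Dg$. Squaring the first equation of (\ref{scheme}) now gives (\ref{energy}). The matrix $R$ is symmetric, and its eigenvalues $\lambda\in[0,1]$ satisfy $1-\lambda\le\Delta t\|Q\|/\sigma$ and $1-\lambda\le1-\lambda^2$. This gives (\ref{coll}).
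\end{proof}

In particular, under (\ref{diss}), integration of (\ref{energy}) yields
\begin{equation}\label{mono}
\|f^{n+1}\|^2\le\|\tilde f^n\|^2\le\|f^n\|^2-(1-\gamma)\Delta t\,\B_+^n .
\end{equation}

\subsection{Numerical boundary stabilization}

As in \cite{YY0,YY}, the weight of our Lyapunov function is a large constant plus a function that decreases along each velocity. We take this function affine. Fix $x_0\in\Omega$, put $\tau=\diam\Omega/v_*$, and for $\alpha\ge3\tau$ define
$$
\phi_k(x)=\alpha-\frac{v_k\cdot(x-x_0)}{|v_k|^2},\qquad
L(f)=\sum_{T\in\T}\sum_{k=1}^K|T|\,\phi_k(x_T)f_{k,T}^2 .
$$
Then $|\phi_k-\alpha|\le\tau$ on $\bar\Omega$, so $\frac23\alpha\|f\|^2\le L(f)\le\frac43\alpha\|f\|^2$. In the next lemma the consistency error is absorbed by the jump terms, as in the usual weak $BV$ argument \cite{CG,CCL}.

\begin{lemma}\label{L2}
If (\ref{diss}) holds and $\alpha\ge C(1+\kappa(\T))$ with $C$ large enough, then
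$L(\tilde f^n)\le L(f^n)-\frac12\Delta t\|f^n\|^2$.
\end{lemma}

\begin{proof}
Write $g=f^n_k$ and $\phi=\phi_k$. We multiply (\ref{energy}) by $|T|\phi(x_T)$ and sum over the cells. Since $\phi$ is affine and $v\cdot\nabla\phi=-1$, the divergence theorem on each cell gives
$$
\sum_T\sum_{e^+=T}F_e[g^2]_e\,\phi(x_e)
=\|g\|^2+\sum_{\rm outflow}F_eg_{e^-}^2\phi(x_e)-\sum_{\rm inflow}F_eg_{e^-}^2\phi(x_e).
$$
Note that $[g^2]_e=2g_{e^+}[g]_e-[g]_e^2$ and $|\phi(x_T)-\phi(x_e)|\le|x_T-x_e|/|v|\le\tau$. Hence replacing $\phi(x_e)$ by $\phi(x_T)$ on the left changes the sum by at most
$$
2\Big(\frac{\kappa(\T)}{v_*}\ip{Dg}1\Big)^{1/2}\|g\|+\tau\ip{Dg}1
\le\frac12\|g\|^2+\Big(\frac{2\kappa(\T)}{v_*}+\tau\Big)\ip{Dg}1 .
$$
Summing over $k$, we obtain
$$
\begin{aligned}
\frac{L(\tilde f^n)-L(f^n)}{\Delta t}\le{}&-\frac12\|f^n\|^2+(\alpha+\tau)\B_-^n-(\alpha-\tau)\B_+^n\\
&+\Big(\frac{2\kappa(\T)}{v_*}+\tau-(1-\theta)(\alpha-\tau)\Big)\sum_k\ip{D_kf_k^n}1 .
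\end{aligned}
$$
For $\alpha$ as stated, the boundary contribution and the last term are non-positive.
\end{proof}

\begin{theorem}\label{T1}
On every mesh, the solution of (\ref{scheme}) with a strictly dissipative control satisfies
$$
\|f^n\|\le\sqrt2\,\exp\Big(-\frac{c\,t_n}{1+\kappa(\T)+1/\sigma}\Big)\|f^0\| .
$$
\end{theorem}

\begin{proof}
Let $z=\tilde f_T^n$ and $Y=|z|^2-|Rz|^2$. By (\ref{coll}), the collision step increases $\sum_k\phi_k(x_T)z_k^2$ by at most
$$
-\alpha Y+2\tau|z|\,|z-Rz|\le\frac{\Delta t}4|z|^2+\Big(\frac{4\tau^2\|Q\|}\sigma-\alpha\Big)Y .
$$
Choose $\alpha=C(1+\kappa(\T)+1/\sigma)$ with $C$ large. Lemma \ref{L2} and (\ref{mono}) give
$$
L(f^{n+1})\le L(f^n)-\frac{\Delta t}4\|f^n\|^2\le\Big(1-\frac{3\Delta t}{16\alpha}\Big)L(f^n),
$$
and the claim follows by iteration.
\end{proof}

\begin{remark}\label{R1}
Bounded $\kappa(\T)$ allows arbitrary aspect ratios. A cell of a tensor-product grid with sides $h_i$ contributes $\frac12\sum_ih_i$ to (\ref{kappa}). For a triangle with sides $l_1,l_2,l_3$ in a conforming triangulation,
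$$
\sum_e|e|\,|x_e-x_T|^2=\frac1{|\partial T|}\sum_{\{e,e'\}}|e|\,|e'|\,|x_e-x_{e'}|^2=\frac{l_1l_2l_3}4,
$$
so its contribution is its circumradius. The circumradius also controls the linear interpolation error \cite{KT}.
\end{remark}

\subsection{Meshes on which every control is slow}\label{S33}

Let $d\ge3$. Rotate the coordinates so that all components of all velocities are non-zero. After a translation and a fixed rescaling of $x$ and $t$, we may assume $[-6,6]^d\subset\Omega$. Take $\delta>0$ with $12/\delta$ an odd integer, and a positive integer $w$. Put
\begin{equation}\label{par}
h=w\delta,\qquad m=h^2/\delta,\qquad\text{and assume}\quad m\ge m_0,\quad h\le m^{-2},
\end{equation}
where $m_0$ is a sufficiently large constant. Then $h$ is small and $w=m/h$ is large.

Divide $[-6,6]^d$ into cubes of side $\delta$ with centers $\delta p$, $p\in\mathbb Z^d$. Let $\E_i$ be the coordinate vectors, and write
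$$
|p|=\max_j|p_j|,\qquad r_i(p)=\max_{j\ne i}|p_j| .
$$
For $1\le i\le d$ and $a\in\{0,1\}$, an \emph{$(i,a)$-line} is a lattice line parallel to $\E_i$ on which $p_j\equiv2i+a\pmod{2d}$ for all $j\ne i$. These lines are pairwise disjoint. Indeed, the residues $2i+a$ are distinct, and since $d\ge3$, any two lines have a common transversal coordinate.

Cut each $(i,a)$-line into the blocks
$$
(2s+a)w\le p_i<(2s+2+a)w,\qquad s\in\mathbb Z .
$$
A block is called a \emph{rod} if $\delta r_i\le4$ on it and it contains a point with $|p_i|\le r_i+3w$. All rods lie in $\{\delta|p|\le4+5h\}$. We merge the cubes of each rod into one cell and keep the other cubes as cells. Outside $[-6,6]^d$, we fix a triangulation of the rest of $\Omega$ and refine it by Freudenthal's subdivision \cite{Fr} into simplices of diameter at most $\delta$, with finitely many shapes. The resulting mesh $\T_{\delta,w}$ satisfies
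\begin{equation}\label{size}
\max_T\diam T\le Ch,\qquad \kappa(\T_{\delta,w})\le C_0m .
\end{equation}

Inside $[-6,6]^d$ we regard a mesh function $g$ as a lattice function that is constant on rods. Let $\omega_g(p)$ be the oscillation of $g$ on $\{q:|q-p|\le d\}$. A \emph{track} in direction $i$ is the set of points with $|p_i|\le r_i+2w$ on any lattice line parallel to $\E_i$ for which $\frac12\le\delta r_i\le\frac72$. The first lemma shows that the overlapping rods gain a factor $1/w$ along tracks.

\begin{lemma}\label{L3}
If $p,p'$ lie on a track $\Gamma$, then
$$
|g(p)-g(p')|\le\omega_g(p)+\omega_g(p')+\frac1w\sum_{q\in\Gamma}\omega_g(q).
$$
\end{lemma}

\begin{proof}
Let $i$ be the direction of $\Gamma$. Choose an $(i,0)$-line and an $(i,1)$-line within distance $d$ of $\Gamma$. Since $w\ge d$, their points alongside $\Gamma$ belong to rods. On each interval $J_s=[sw,(s+1)w)$ of the $i$-th coordinate that meets $\Gamma$, the function $g$ takes constant values $g_s^0$ and $g_s^1$ on these two lines. For consecutive intervals, one of the lines has a rod covering both. Call the value on this rod $y_s$, so that $y_s\in\{g_s^0,g_s^1\}\cap\{g_{s+1}^0,g_{s+1}^1\}$.

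Let $p_i\in J_s$ and $p_i'\in J_{s'}$ with $s\le s'$. If $s=s'$, compare both $g(p)$ and $g(p')$ with $g_s^0$. Otherwise $|g(p)-y_s|\le\omega_g(p)$ and $|g(p')-y_{s'-1}|\le\omega_g(p')$. For $s<u<s'$, we have $|y_u-y_{u-1}|\le|g_u^0-g_u^1|\le\omega_g(q)$ at each of the $w$ points $q\in\Gamma$ with $q_i\in J_u$. Averaging over these points and summing over $u$ proves the lemma.
\end{proof}

Fix smooth cutoffs $\varphi,\chi,\eta:[0,\infty)\to[0,1]$. They equal $1$ up to $1$, $\frac52$, $5$ and vanish beyond $2$, $3$, $\frac{11}2$, respectively. The same letters denote the lattice functions $\varphi(\delta|p|)$, $\chi(\delta|p|)$, $\eta(\delta|p|)$, extended by zero to $\Omega$. Let $\Pi$ denote averaging over each cell; note that $\Pi\eta=\eta$. Define
$$
\psi=\chi^2+\frac\eta m,\qquad
E(g)=\delta^{d-1}\sum_{\delta|p|\le4}\psi(p)\,\omega_g(p)^2 .
$$
On $\{\delta|p|\le5\}$ we have $\psi\ge1/m$, while $\psi$ varies by $O(m^{-2})$ over distances $O(h)$. So $\psi(p)$ is comparable to $\Pi\psi$ at all points near $p$. Every side of a small cube carries a flux of at least $c\delta^{d-1}$ for every velocity. Bounding $\omega_g(p)$ by the sum of the jumps near $p$, we obtain
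\begin{equation}\label{coer}
E(g)\le C\ip{D_kg}{\Pi\psi},\qquad k=1,\dots,K .
\end{equation}

Let $P=\{p:\frac12\le\delta|p|\le\frac72\}$. Let $Z$ consist of the $p\in P$ for which the two largest of $|p_1|,\dots,|p_d|$ differ by at most $5w$. This is a thin neighborhood of the edges of the nested cubes.

\begin{lemma}\label{L4}
Every mesh function satisfies $\delta^d\sum_Zg^2\le Ch\big(\|g\|^2+E(g)\big)$. In particular, $\delta^d\,\#Z\le Ch$.
\end{lemma}

\begin{proof}
Assign $p\in Z$ to the track $\Gamma$ through $p$ in the direction $j$ of its second largest coordinate in modulus. Then $r_j-5w\le|p_j|\le r_j$, so at most $Cw$ points are assigned to one track. Also $\#\Gamma$ is comparable to $1/\delta$. Squaring Lemma \ref{L3} and averaging over $p'\in\Gamma$ gives
$$
g(p)^2\le C\omega_g(p)^2+C\delta\sum_\Gamma(g^2+\omega_g^2)+\frac C{\delta w^2}\sum_\Gamma\omega_g^2 .
$$
The sum over the assigned points is at most $Ch\sum_\Gamma g^2+Ch^{-1}\sum_\Gamma\omega_g^2$. Tracks of the same direction are disjoint and lie in $\{\delta|p|\le4\}$, where $\delta/h=h/m\le h\psi$. Summing over the tracks proves the first claim. For the second, take $g=1$.
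\end{proof}

We can now estimate the flux across the nested cubes.

\begin{lemma}\label{L5}
For every velocity and every mesh function $g$,
\begin{align}
|\ip{Ag}{\Pi\varphi}|&\le Cm^{-1/2}E(g)^{1/2},\label{lin}\\
|\ip{A(g^2)}{\Pi(\chi^2)}|&\le Cm^{-1/2}\big(E(g)^{1/2}\|g\|+E(g)\big).\label{quad}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi$ be $\varphi$ or $\chi^2$. We first prove that
\begin{equation}\label{flux}
|\ip{Ag}{\Pi\Phi}|\le C\delta^d\sum_{P}\psi^{1/2}\,\omega_g\Big(\frac1h+w\mathbf 1_Z\Big).
\end{equation}
We shall use the bound
\begin{equation}\label{slope}
|\Phi'(s)|\le C\psi(p)^{1/2}\mathbf 1_P(p)\qquad\text{whenever }\big|s-\delta|p|\big|\le3h .
\end{equation}
For $\Phi=\varphi$ it holds because $\chi=1$ near the support of $\varphi$. For $\Phi=\chi^2$ it follows from $|\Phi'(s)|\le C(\chi(\delta|p|)+h)$ and $h\le m^{-1/2}$.

Write $v=(v^1,\dots,v^d)$ and $\epsilon_i=\operatorname{sign}v^i$. Since $g$ has no jumps inside rods,
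$$
\ip{Ag}{\Pi\Phi}=\delta^d\sum_p(\Pi\Phi)(p)\,A^\delta g(p),\qquad
A^\delta g(p)=\sum_i|v^i|\,\frac{g(p)-g(p-\epsilon_i\E_i)}\delta .
$$

\textbf{Step 1. Replacing $\Pi\Phi$ by $\Phi$.} Consider a rod in direction $i$. If $|p_i|\le r_i$ throughout the rod, then $\Phi$ is constant on it. Otherwise all its points satisfy $r_i-2w\le|p_i|\le r_i+5w$. Therefore (\ref{slope}) gives
\begin{equation}\label{proj}
|\Pi\Phi-\Phi|\le Ch\,\psi^{1/2}\mathbf 1_Z .
\end{equation}
As $|A^\delta g|\le C\omega_g/\delta$, this difference contributes the second term of (\ref{flux}).

\textbf{Step 2. Comparing opposite sides of a cube.} Write $\Phi=\sum_{\ell\ge0}c_\ell\mathbf 1_{\{|p|\le\ell\}}$, where $c_\ell=\Phi(\delta\ell)-\Phi(\delta\ell+\delta)$. Only levels with $1-\delta<\delta\ell<3$ occur. Telescoping gives
$$
\sum_{|p|\le\ell}A^\delta g(p)=\frac1\delta\sum_i|v^i|\sum_{q_i=0,\ |q|\le\ell}
\big(g(q+\epsilon_i\ell\E_i)-g(q-\epsilon_i(\ell+1)\E_i)\big).
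$$
Each difference on the right is bounded in modulus by
$$
|g(q+\ell\E_i)-g(q-\ell\E_i)|+\omega_g(q-\epsilon_i\ell\E_i).
$$

Fix $i$ and one index $j\ne i$. For an integer $0\le s<w$, let $q^s$ be $q$ with its $j$-th coordinate replaced by $\ell+s$. Consider the path
$$
q+\ell\E_i\ \longrightarrow\ q^s+\ell\E_i\ \longrightarrow\ q^s-\ell\E_i\ \longrightarrow\ q-\ell\E_i .
$$
Its first and last legs lie on tracks in direction $j$ with $r_j=\ell$. Its middle leg lies on a track in direction $i$ with $r_i=\ell+s$. All points $p$ of these tracks satisfy $\ell\le|p|\le\ell+3w$, so $|c_\ell|/\delta\le C\psi(p)^{1/2}\mathbf 1_P(p)$ by (\ref{slope}).

Apply Lemma \ref{L3} to the three legs, average over $s$, and sum over $\ell$ and $q$. Apart from the factor $|c_\ell|/\delta$, a given $\omega_g(p)$ receives the following total coefficients.
\begin{itemize}
\item As an endpoint $q\pm\ell\E_i$, the point $p$ determines $\ell$ and $q$. The coefficient is $O(1)$.
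\item As a corner $q^s\pm\ell\E_i$, it determines $\ell$, $s$ and all of $q$ except $q_j$. There are $O(1/\delta)$ triples $(\ell,q,s)$, each of weight $1/w$. The coefficient is $O(1/h)$.
\item As a point of the first or last track, it determines $\ell$ and all of $q$ except $q_j$. As a point of the middle track, it determines $\ell+s$ and all of $q$ except $q_j$. In both cases there are $O(w/\delta)$ triples, each of weight $1/w^2$. The coefficient is again $O(1/h)$.
\end{itemize}
This proves (\ref{flux}).

\textbf{Step 3. Deriving the two estimates.} By (\ref{par}),
$$
\delta^{1/2}/h=m^{-1/2},\qquad w(\delta h)^{1/2}=(mh)^{1/2}\le m^{-1/2}.
$$
Since $\delta^d\sum_P\psi\omega_g^2\le\delta E(g)$ and $\delta^d\#Z\le Ch$, the Cauchy--Schwarz inequality turns (\ref{flux}) into (\ref{lin}).

Next apply (\ref{flux}) to $g^2$ and use $\omega_{g^2}\le2|g|\omega_g+2\omega_g^2$. By Lemma \ref{L4}, the terms with $|g|\omega_g$ are at most
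$$
C(\delta E(g))^{1/2}\Big(\frac{\|g\|}h+wh^{1/2}\big(\|g\|^2+E(g)\big)^{1/2}\Big),
$$
which is bounded by the right-hand side of (\ref{quad}). Since $\psi^{1/2}\le m^{1/2}\psi$ on $P$, the terms with $\omega_g^2$ are at most $Cm^{1/2}(\delta/h+h)E(g)\le Cm^{-3/2}E(g)$.
\end{proof}

\begin{theorem}\label{T2}
Let $d\ge3$ and $\ker Q\ne\{0\}$. There are constants $\kappa_0,C$ with the following property. For all $\kappa\ge\kappa_0$ and $\varepsilon>0$, there are a mesh $\T$ with $\kappa(\T)\le\kappa$ and cell diameters at most $\varepsilon$, and an initial value $f^0\ne0$, such that
\begin{equation}\label{main}
\|f^n\|\ge\|f^0\|-C\sqrt{\frac{t_n}\kappa}\ \max_{0\le j<n}\|f^j\|,\qquad n\ge1,
\end{equation}
for every $\sigma>0$, every admissible $\Delta t$ and every boundary control. In particular, if $\|f^n\|\le Me^{-\nu t_n}\|f^0\|$ for all $n\ge0$, then
$$
\nu\le\frac{CM^2\log(2M)}\kappa .
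$$
\end{theorem}

\begin{proof}
Take $w=\lfloor(\kappa/(C_0\delta))^{1/2}\rfloor$ with $\delta$ small. Then $\kappa/(2C_0)\le m\le\kappa/C_0$, and $h=(m\delta)^{1/2}$ is as small as we wish. Thus (\ref{par}) holds, and by (\ref{size}) the mesh $\T_{\delta,w}$ has the required geometry. Choose a unit vector $\zeta\in\ker Q$ and set $f^0=(\Pi\varphi)\zeta$, so that $c\le\|f^0\|\le C$. Write $E^n=\sum_kE(f_k^n)$ and $U_n=\max_{j<n}\|f^j\|$.

\textbf{Step 1. Bounding the interior dissipation.} Multiply (\ref{energy}) by $\Pi\psi$, integrate and sum over $k$. The incoming values do not appear, because $\Pi\psi$ vanishes near $\partial\Omega$. The collision step does not increase $|f|^2$ in any cell. Moreover, (\ref{parts}) gives $|\ip{A(g^2)}\eta|\le C\|g\|^2$, since $\eta$ has jumps $O(\delta)$ and only between unmerged cubes. With (\ref{coer}) and (\ref{quad}), we get
$$
\begin{aligned}
\frac{\ip{|f^{n+1}|^2-|f^n|^2}{\Pi\psi}}{\Delta t}
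&\le-cE^n+\frac C{\sqrt m}\big((E^n)^{1/2}\|f^n\|+E^n\big)+\frac Cm\|f^n\|^2\\
&\le-\frac c2E^n+\frac Cm\|f^n\|^2,
\end{aligned}
$$
provided $m_0$ is large. Consequently,
\begin{equation}\label{cacc}
\Delta t\sum_{j<n}E^j\le C(1+t_n/m)\,U_n^2 .
\end{equation}

\textbf{Step 2. An almost conserved quantity.} As $R$ is symmetric and $R\zeta=\zeta$,
$$
\ip{f^{n+1}-f^n}{f^0}=-\Delta t\sum_k\zeta_k\ip{A_kf_k^n}{\Pi\varphi}.
$$
For $t_n\le m$, the estimates (\ref{lin}) and (\ref{cacc}) yield
\begin{equation}\label{cons}
|\ip{f^n-f^0}{f^0}|\le\frac C{\sqrt m}\,\Delta t\sum_{j<n}(E^j)^{1/2}\le C\sqrt{\frac{t_n}m}\,U_n .
\end{equation}
Since $\ip{f^n}{f^0}\le\|f^n\|\|f^0\|$, this proves (\ref{main}) for $t_n\le m$. For $t_n>m$, the right-hand side of (\ref{main}) is negative if $C$ is large.

\textbf{Step 3. Bounding the rate.} Let $\nu>0$, and let $n$ be the first index with $\|f^n\|\le\frac12\|f^0\|$. By (\ref{main}), $t_n\ge c\kappa/M^2$. Condition (\ref{cfl}) implies $\Delta t\le C\delta$, so (\ref{main}) also excludes $n=1$. Thus $t_{n-1}\ge t_n/2$ and $Me^{-\nu t_{n-1}}>\frac12$, which gives the bound on $\nu$.
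\end{proof}

\begin{remark}
Fix $\sigma$ and $M\ge\sqrt2$. Under the hypotheses of Theorem \ref{T2}, the best rate that can be guaranteed with overshoot $M$ on all meshes with $\kappa(\T)\le\kappa$ and diameters at most $\varepsilon$ has exact order $1/\kappa$, uniformly in $\varepsilon$. This is a worst-case statement. A particular mesh with large $\kappa(\T)$ may behave better.
\end{remark}

\begin{remark}
With zero inflow, (\ref{mono}) and (\ref{cons}) give $\|f^n-f^0\|^2\le C(t_n/\kappa)^{1/2}$. As $\kappa\to\infty$, the numerical solutions therefore converge to the \emph{stationary} profile $\varphi(|x|_\infty)\zeta$ on every bounded time interval. The exact solution with this initial value decays exponentially \cite{YY0}. In contrast to \cite{Z}, no high-frequency data are involved.
\end{remark}

\subsection{Conforming tetrahedral meshes}

We now show that the obstruction does not depend on hanging nodes. Let $d=3$ and let $\Omega$ be convex. In Section \ref{S33}, choose the rotation so that the three components of each $v_k$ are linearly independent over $\mathbb Q$; almost every rotation has this property. For a large integer $J$, take
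$$
w=2^J,\qquad \tfrac12w^{-5/3}\le\delta\le w^{-5/3},\qquad b\text{ a power of two with }4J\le b<8J .
$$
Then (\ref{par}) holds and $m$ is comparable to $w^{1/3}$. We call the rods and cubes of $\T_{\delta,w}$ \emph{boxes}.

\begin{lemma}\label{L6}
There is a conforming tetrahedral mesh of $\Omega$ with $N\le C(b/\delta)^3$ cells, of diameter at most $Ch$, which subdivides every box $T$ and has the following property. For every velocity and every function $g$ on this mesh, there are numbers $\bar g_T$ such that the inner trace of $g$ satisfies
\begin{equation}\label{poin}
\int_{\partial T}|g-\bar g_T|^2\le Cb^3\int_TDg .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. The mesh.} Refine the cubic grid to the spacing $\delta'=\delta/b$ and extend it to $\mathbb R^3$. Take its Freudenthal triangulation, in which each small cube is split into six tetrahedra around the diagonal $(1,1,1)$. Intersect it with $\Omega$ and triangulate the resulting polytopal complex without new vertices. Each cut cell produces a bounded number of tetrahedra. We modify this mesh only inside the rods.

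Regard the axis of a rod as vertical, and measure lengths in units of $\delta'$. The rod is $[0,b]^2\times[0,2wb]$. On the vertical grid line at distance $j$ from its lateral boundary, keep only the vertices whose heights are multiples of $\min(2^j,2wb)$. Above each triangle of the cross-section stands a prism, and the spacings on its three vertical edges differ by a factor of at most two.

Triangulate the prism by advancing a triangle from bottom to top. At each step, move up the vertex whose next retained point is lowest. Break ties in favor of the largest sum of horizontal coordinates. Each step sweeps out a tetrahedron. The triangulation induced on a side of the prism depends only on the two vertical edges of that side, and on the boundary of the rod it is the original one. Hence the mesh is conforming. The number of cells has not increased.

\textbf{Step 2. The fluxes.} Let $s$ and $S\le2s$ be the smallest and largest spacings of a prism. The advancing triangle is horizontal exactly at the heights divisible by $S$. These heights cut the prism into \emph{pieces} of at most five tetrahedra. Two consecutive tetrahedra of a piece share a face with flux
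$$
\tfrac12\delta'^2\,\big|v^3-s(a_1v^1+a_2v^2)\big|,\qquad (a_1,a_2)\in\{-2,\dots,2\}^2\setminus\{0\}.
$$
By rational independence, this is at least $cS\delta'^2$ for all integers $s\ge1$. The same bound holds for the vertical faces, which have area at least $cS\delta'^2$ and a normal parallel to $(1,0,0)$, $(0,1,0)$ or $(1,-1,0)$.

\textbf{Step 3. The inequality.} Since $2^{b/2}\ge2wb$ for large $J$, a prism at the center of the rod is a single piece. Let $\bar g_T$ be the value of $g$ on one of its tetrahedra. Join a point $x\in\partial T$ to this tetrahedron through $O(b)$ adjacent pieces that contain the height of $x$. This chain crosses $O(b)$ faces, all of the types in Step 2. Thus $|g(x)-\bar g_T|^2\le Cb\sum_e[g]_e^2$, where the sum runs over the chain.

A face $e$ of a piece of height $S$ is used by a set of points $x$ of area at most $C(\delta S\delta'+\delta^2)\le Cb^2F_e$. Integrating over $\partial T$ gives (\ref{poin}) for rods. In an unmerged cube, all faces have flux at least $c\delta'^2$, and any two tetrahedra are joined by a chain of length $O(b)$. The same argument applies.
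\end{proof}

\begin{theorem}\label{T3}
Let $\Omega\subset\mathbb R^3$ be a convex polyhedron and $\ker Q\ne\{0\}$. There is a sequence of conforming tetrahedral meshes, with cell diameters tending to zero and $N\to\infty$ cells, and there are initial values $f^0\ne0$, such that
$$
\|f^n\|\ge\|f^0\|-C(1+t_n)N^{-1/31}\max_{0\le j<n}\|f^j\|,\qquad n\ge1,
$$
for every $\sigma>0$, every admissible $\Delta t$ and every boundary control. Hence, for fixed $M$ and large $N$, the estimate $\|f^n\|\le Me^{-\nu t_n}\|f^0\|$ for all $n$ implies $\nu\le CM\log(2M)N^{-1/31}$.
\end{theorem}

\begin{proof}
We use the meshes of Lemma \ref{L6}. We keep the functions $\Pi\varphi$, $\eta$ and $f^0=(\Pi\varphi)\zeta$ of Section \ref{S33}, which are constant on boxes.

Let $g$ be a function on the tetrahedra. A jump of $\bar g$ between two boxes is the sum of a jump of $g$ and two trace errors. Thus (\ref{poin}) gives $E(\bar g)\le Cb^3\ip{Dg}\eta$. By (\ref{proj}) and Lemma \ref{L4},
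$$
\sum_e|e|\,[\Pi\varphi]_e^2\le C(\delta+h^3/\delta)\le C/m .
$$
Write (\ref{parts}) with the test function $\Pi\varphi$, once for $g$ on the tetrahedra and once for $\bar g$ on the boxes. By (\ref{poin}) and the last bound, the two sums differ by at most $C(b^3\ip{Dg}\eta/m)^{1/2}$. Applying (\ref{lin}) to $\bar g$, we conclude that
$$
|\ip{Ag}{\Pi\varphi}|\le C\big(b^3\ip{Dg}\eta/m\big)^{1/2}.
$$

The jumps of $\eta$ are $O(\delta)$ and occur between unmodified tetrahedra of size $\delta/b$. Hence $|\ip{A(g^2)}\eta|\le Cb\|g\|^2$ by (\ref{parts}). With $U_n=\max_{j<n}\|f^j\|$, Lemma \ref{L1} now gives
$$
\Delta t\sum_{j<n}\sum_k\ip{D_kf_k^j}\eta\le C(1+bt_n)U_n^2 .
$$
As in Step 2 of the proof of Theorem \ref{T2}, it follows that
$$
|\ip{f^n-f^0}{f^0}|\le Cb^2m^{-1/2}(1+t_n)U_n .
$$
Finally, $N\le Cb^3w^5$, $m^{-1/2}\le Cw^{-1/6}$ and $b=O(\log w)$, so $b^2m^{-1/2}\le CN^{-1/31}$. This proves the first claim. For large $N$, the norm therefore cannot halve before the time $cN^{1/31}/M$, which gives the second.
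\end{proof}

\section{Planar meshes and the coplanar model}\label{S4}

The construction above needs rods of different directions to pass one another. We now prove that no planar mesh can cause a comparable loss in terms of $N$.

Write $Ag=A^0g-Hu$, where $u$ is the vector of incoming values and $A^0$ is the operator with zero inflow. Thus $(Hu)_T=|T|^{-1}\sum F_eu_e$, with the sum taken over the inflow boundary faces of $T$. Step 1 of the next proof is a continuous form of H\"aggstr\"om's bound for repeated averaging on a line \cite{Ha}; see also \cite{Go}.

\begin{lemma}\label{L7}
Let $d=2$. On every mesh with $N$ cells, $A^0$ is triangular in a suitable order of the cells, and
$$
\|(A^0)^{-1}(g+Hu)\|\le C\log(2N)\Big(\|g\|^2+\sum_eF_eu_e^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
We may take coordinates $(x,y)$ with $v=(1,0)$. Let $I_T$ and $I_e$ be the projections of $T$ and $e$ on the $y$-axis, so that $F_e=|I_e|$. Finitely many convex polygons with disjoint interiors can be ordered so that every horizontal line, oriented by $v$, meets their interiors in increasing order \cite{GY}. In this order $A^0$ is triangular with a positive diagonal.

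\textbf{Step 1. The Green function.} Fix $T$ and let $G(\cdot,T)=(A^0)^{-1}(\mathbf 1_T/|T|)$. It vanishes on earlier cells and equals $1/|I_T|$ on $T$. On a later cell $T'$, it is the mean over $I_{T'}$ of its upwind values.

Start from the function $p=\mathbf 1_{I_T}/|I_T|$ on the line. For each later cell $T'$ in turn, replace $p$ on $I_{T'}$ by its mean. By induction, $p(y)$ dominates the value of $G(\cdot,T)$ on the last treated cell at height $y$. In particular, $0\le G(T',T)\le p$ on $I_{T'}$ just after $T'$ is treated.

Let $a$ be the lower endpoint of $I_T$ and $W(y)=\int_{-\infty}^yp$. We claim that $W(y)/(y-a)$ is always non-increasing for $y>a$. This is true initially. An averaging replaces $W$ by its chord $\lambda$ on an interval. If that interval lies above $a$, then $\lambda(y)/(y-a)$ is monotone on it and has the old endpoint values. If it contains $a$, then $\lambda(a)\ge0$, so $\lambda(y)/(y-a)$ is non-increasing. If it lies below $a$, nothing changes for $y>a$. This proves the claim.

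Differentiating gives $p(y)\le W(y)/(y-a)\le1/(y-a)$ for almost every $y>a$. Together with the reflected estimate, this yields
\begin{equation}\label{green}
G(T',T)\le\frac1{|y'-y|}\qquad\text{for all }y\in I_T,\ y'\in I_{T'} .
\end{equation}

\textbf{Step 2. The operator norm.} The endpoints of all the $I_T$ determine fewer than $2N$ consecutive intervals. Put $\mathcal K(y',y)=1/|I|$ if $y,y'$ belong to the same one of these intervals $I$, and $\mathcal K(y',y)=1/|y'-y|$ otherwise. By (\ref{green}), $G(T',T)\le\mathcal K$ almost everywhere on $I_{T'}\times I_T$.

Bisect the list of intervals repeatedly. Hilbert's inequality states that the kernel $1/(s+t)$ has norm $\pi$ on $L^2(0,\infty)$. So the pairs separated in one generation of bisections define an operator of norm at most $\pi$. Hence $\mathcal K$ has norm at most $1+\pi\lceil\log_2(2N)\rceil$ on $L^2$.

Set $\rho(y)=\int|g(x,y)|\,dx+\sum_e|u_e|\mathbf 1_{I_e}(y)$. Then
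$$
|(A^0)^{-1}(g+Hu)|(x,y')\le\int\mathcal K(y',y)\rho(y)\,dy
$$
almost everywhere in $\Omega$. Almost every horizontal line meets $\partial\Omega$ a bounded number of times, so $\int\rho^2\le C(\|g\|^2+\sum_eF_eu_e^2)$. The lemma follows.
\end{proof}

\begin{theorem}\label{T4}
Let $d=2$. On every mesh of $N$ convex cells, the solution of (\ref{scheme}) with a strictly dissipative control satisfies
$$
\|f^n\|\le2\exp\Big(-\frac{c\,t_n}{(1+1/\sigma)\log^2(2N)}\Big)\|f^0\| .
$$
\end{theorem}

\begin{proof}
Let $A^0$ and $H$ act on each component with its own velocity, and put $S=I-\Delta tA^0$. Then
$$
f^{n+1}=Sf^n+\Delta t(z^n+Hu^n),\qquad z^n=(f^{n+1}-\tilde f^n)/\Delta t .
$$
By (\ref{diss}), (\ref{coll}) and (\ref{mono}),
$$
\Delta t\sum_n\big(\|z^n\|^2+\B_-^n\big)\le C(1+1/\sigma)\|f^0\|^2 .
$$

The matrices $S$ and $H$ have non-negative entries. Also $S$ is triangular with diagonal entries in $[0,1)$, so $\Delta t\sum_jS^j=(A^0)^{-1}$. For real $\xi$, the entries of $\Delta t\sum_je^{\mathrm ij\xi}S^j$ are therefore dominated in modulus by those of $(A^0)^{-1}$. The bound of Lemma \ref{L7} thus holds for these operators too.

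Let $\beta_n=\min(1,t_n)$ and $g^n=\beta_nf^n$. Then $g^0=0$ and
$$
g^{n+1}=Sg^n+\Delta t\,\beta_n(z^n+Hu^n)+(\beta_{n+1}-\beta_n)f^{n+1}.
$$
Since $\sum_n(\beta_{n+1}-\beta_n)^2\le\Delta t$ and $\|f^n\|$ is non-increasing, Plancherel's theorem in $n$ gives
$$
(t_n-1)\|f^n\|^2\le\Delta t\sum_j\|g^j\|^2\le C(1+1/\sigma)\log^2(2N)\,\|f^0\|^2 .
$$
By (\ref{cfl}), $\Delta t\le C$. Hence the norm halves within a time $C(1+1/\sigma)\log^2(2N)$. The argument can be restarted at any step, which proves the theorem.
\end{proof}

As an application, consider the coplanar model on the unit square with steady state $(f_1^e,\dots,f_4^e)$, for which $\Lambda_0$ has the entries $1/f_i^e$. One control law in \cite{YY} sets $f_3(t,s,0)=kf_2(t,0,s)$ in the original variables, with zero inflow on the other three edges. On a general mesh, we take the mean of this value over each bottom face. By Jensen's inequality, (\ref{diss}) holds with $\gamma=k^2f_2^e/f_3^e$ whenever this number is below one. For fixed $\sigma$, Theorem \ref{T1} and Remark \ref{R1} then give a uniform rate on all conforming triangulations with bounded circumradii. Theorem \ref{T4} gives a rate of at least $c_\sigma/\log^2(2N)$ on all meshes of convex polygons.

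\section{Concluding remarks}

The stabilization theorem of \cite{YY} extends to polyhedral domains when $\kappa(\T)$ stays bounded. In three or more dimensions, and in the presence of a collision invariant, it does not extend to all fine meshes. The worst-case rate has order $1/\kappa$, and no choice of boundary control with bounded overshoot improves this order.

Two questions remain. We do not know whether the logarithms in Theorem \ref{T4} can be removed, which would give uniform stabilization on all planar meshes of convex cells. We also have not determined the worst rate on conforming tetrahedral meshes, and the exponent $1/31$ in Theorem \ref{T3} has not been optimized.

\begin{thebibliography}{99}
\bibitem{BH} M. K. Banda and M. Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3:121--142, 2013.
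\bibitem{CG} S. Champier and T. Gallou\"et. Convergence d'un sch\'ema d\'ecentr\'e amont sur un maillage triangulaire pour un probl\`eme hyperbolique lin\'eaire. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 26:835--853, 1992.
\bibitem{CCL} B. Cockburn, F. Coquel, and P. G. LeFloch. Convergence of the finite volume method for multidimensional conservation laws. \emph{SIAM J. Numer. Anal.}, 32:687--705, 1995.
\bibitem{DL} F. Delarue and F. Lagouti\`ere. Probabilistic analysis of the upwind scheme for transport. arXiv:0712.3217.
\bibitem{El} V. Elling. A Lax--Wendroff type theorem for unstructured quasiuniform grids. arXiv:math/0509331.
\bibitem{Fr} H. Freudenthal. Simplizialzerlegungen von beschr\"ankter Flachheit. \emph{Ann. of Math.}, 43:580--582, 1942.
\bibitem{Go} J. P. Gollin et al. Sharing tea on a graph. arXiv:2405.15353.
\bibitem{GS} S. G\"ottlich and P. Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.
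\bibitem{GY} L. J. Guibas and F. F. Yao. On translating a set of rectangles. In \emph{Proc. 12th ACM Symposium on Theory of Computing}, 154--160, 1980.
\bibitem{Ha} O. H\"aggstr\"om. A pairwise averaging procedure with application to consensus formation in the Deffuant model. \emph{Acta Appl. Math.}, 119:185--201, 2012.
\bibitem{HHMT} M. Herty, K. Hinzmann, S. M\"uller, and F. Thein. Numerical boundary control of multi-dimensional hyperbolic equations. Preprint, 2024.
\bibitem{KT} K. Kobayashi and T. Tsuchiya. A Babu\v ska--Aziz type proof of the circumradius condition. \emph{Japan J. Indust. Appl. Math.}, 31:193--210, 2014.
\bibitem{Ta} G. I. Taylor. Dispersion of soluble matter in solvent flowing slowly through a tube. \emph{Proc. Roy. Soc. London A}, 219:186--203, 1953.
\bibitem{VV} J.-P. Vila and P. Villedieu. Convergence of an explicit finite volume scheme for first order symmetric systems. \emph{Numer. Math.}, 94:573--602, 2003.
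\bibitem{YY0} H. Yang and W.-A. Yong. Boundary control of multi-dimensional discrete-velocity kinetic models. arXiv:2312.10581.
\bibitem{YY} H. Yang and W.-A. Yong. Numerical boundary control of multi-dimensional discrete-velocity kinetic models. arXiv:2510.17246.
\bibitem{Z} E. Zuazua. Propagation, observation, and control of waves approximated by finite difference methods. \emph{SIAM Rev.}, 47:197--243, 2005.
\end{thebibliography}
\end{document}
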